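# Which certificates can one Newton step deliver? An isoperimetric approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the proportional regime $p\sim n$, one noisy Newton step unlearns accurately under Gaussian certifiability, whereas the known analysis under pure $\varepsilon$-certifiability needs two steps. Both notions are $f$-certificates, indexed by a trade-off function $f$. We determine what a general $f$ costs, through an explicit index $\tau_p(f)$. Whenever $\tau_p(f)\le 0.8/\sqrt p$, hiding shifts of length $r$ takes noise of mean norm $(1+O(p^{-1/2}))\,r/\tau_p(f)$. Spherical Laplace noise attains this for every such $f$, including the Gaussian ones. The lower bound uses only the volume of the set of hidden shifts, which lets it survive a positive tolerance $\phi$. For ridge logistic regression with Gaussian features and $m=o(\sqrt n/\log n)$ deletions, the smallest generalization error divergence of one noisy Newton step is $\Theta(m/(n\tau_p(f)))$, even if the noise law may depend on all the retained data. Consequently, one step delivers a fixed certificate with vanishing error if and only if that certificate implies no pure one.

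## 1 Introduction and theoretical contributions

**Overview:** Newton-based unlearning moves a trained model toward the retrained one and masks the remaining error with noise (Guo et al., 2020; Sekhari et al., 2021). For $p\sim n$, Zou et al. (2025) use spherical Laplace noise with a pure certificate and argue that one step is too few. Pandey et al. (2025) define $f$-certifiability for an arbitrary trade-off function. They show that one step suffices for the Gaussian curve with Gaussian noise, and propose this pair as canonical in high dimensions.

**The question:** That comparison changes the certificate and the noise together. It leaves open which change matters, and what happens for other $f$. We ask: *which certificates can one Newton step deliver, at what error, and with which noise?*

**The optimal noise (Theorems 1 and 2):** For all sufficiently strong certificates, the same noise shape is optimal up to a factor $1+O(p^{-1/2})$, and that shape is Laplace. Only its scale depends on $f$. This remains true when the certificate may fail on a fraction $\phi$ of datasets.

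**The optimal error (Theorem 3):** For ridge logistic regression we prove matching upper and lower bounds of order $m/(n\tau_p(f))$, with no logarithmic gap.

**A dichotomy (Corollary 5):** One step attains a fixed $f$ with vanishing error exactly when $f$ permits unbounded likelihood ratios. Gaussianity of the certificate is not needed, and neither is Gaussianity of the noise.

**Comparison with work on optimal noise:** Hardt and Talwar (2010) introduced $K$-norm noise and volume lower bounds for pure privacy. Steinke and Ullman (2016) found, up to constants, how the error of one-way marginals interpolates between pure and approximate privacy. Dong et al. (2021) proved a Gaussian limit for a regular class of log-concave noises. Joseph et al. (2025) calibrated spherical Laplace noise numerically and observed that it performs at least as well as Gaussian noise.

The closest result is that of Wei et al. (2026). For fixed $\varepsilon$ and fixed small $\delta$, they show that Gaussian noise is asymptotically optimal among additive noises, and they leave finite-dimensional rates open. Their bound has an additive $o(1)$ error in $\delta$, so it does not see the tails that separate pure from Gaussian certificates. It also assumes that every shift in a ball is hidden. Theorem 1 holds in each dimension, is sharp throughout the tails, and applies to any set of shifts of the same volume.

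**Comparison with work on unlearning:** Pandey et al. (2025) obtain error $\tilde O(m^2/\sqrt n)$ for the Gaussian certificate in a broad class of generalized linear models. For the logistic model of their experiments, Theorem 3 gives the exact order $m/\sqrt n$ as a special case. Heinzler et al. (2026) calibrate noise to the retained data, and our lower bound allows any such calibration. Kuang and Xia (2026) and Shang et al. (2026) study sequences of deletions with Gaussian noise. Our expansion of the Newton residual is of the leave-one-out type used by Rad and Maleki (2020), Zou et al. (2025), and Rubinstein and Hopkins (2025). The additional fact we need is that the residual spreads over exponentially many well-separated positions.

## 2 The unlearning problem: privacy and accuracy

**Learning and retraining:** Given data $\mathcal D=\{(x_i,y_i)\}_{i\le n}$ and a request $\mathcal M\subset[n]$, let $L_{\setminus\mathcal M}$ be the regularized loss on the retained data $\mathcal D_{\setminus\mathcal M}$, with minimizer $\hat\beta_{\setminus\mathcal M}\in\mathbb R^p$. Write $\hat\beta$ for the minimizer on all the data. An approximate unlearner computes some $\check\beta_{\setminus\mathcal M}$, whose *residual* is $e_{\mathcal M}=\check\beta_{\setminus\mathcal M}-\hat\beta_{\setminus\mathcal M}$. One Newton step is
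$$\check\beta_{\setminus\mathcal M}=\hat\beta-\big[\nabla^2L_{\setminus\mathcal M}(\hat\beta)\big]^{-1}\nabla L_{\setminus\mathcal M}(\hat\beta).\tag{1}$$

**Noise-adding mechanisms:** Conditionally on $\mathcal D$, let $\mathcal P_{\rm un}$ be the law of $\check\beta_{\setminus\mathcal M}+b$ and $\mathcal P_{\rm re}$ the law of $\hat\beta_{\setminus\mathcal M}+b'$. Our upper bounds use one law for both $b$ and $b'$. Our lower bounds allow two different laws.

- The noise is *oblivious* if these laws are fixed in advance.
- It is *retain-calibrated* if they are arbitrary measurable functions of $\mathcal M$, $\mathcal D_{\setminus\mathcal M}$ and the true parameter.

Dependence on the deleted data as well must be excluded, since $b=-e_{\mathcal M}$ would amount to retraining.

**Notation:** $B$ is the open unit ball of $\mathbb R^p$, with $p\ge2$. $\mathrm{Lap}(\kappa)$ is the law with density proportional to $e^{-\kappa\|y\|}$, whose mean norm is $p/\kappa$. $\Phi$ is the standard normal distribution function.

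## 3 Formal definitions of certifiability, accuracy and the index

### 3.1 General certifiability and generalization error divergence

**Trade-off functions:** $T(P,Q)(\alpha)$ is the least type II error of a level-$\alpha$ test of $P$ against $Q$. A trade-off function $f$ is convex, continuous and nonincreasing, with $0\le f(\alpha)\le1-\alpha$. Put $\bar f=1-f$. Then $T(P,Q)\ge f$ means that $Q(S)\le\bar f(P(S))$ for every measurable $S$.

**Definition 1** (Pandey et al., 2025). A mechanism is *$(\phi,f)$-certifiable* if, with probability at least $1-\phi$ over $\mathcal D$, both $T(\mathcal P_{\rm re},\mathcal P_{\rm un})\ge f$ and $T(\mathcal P_{\rm un},\mathcal P_{\rm re})\ge f$ hold for all $1\le|\mathcal M|\le m$. If $\ell_0(\beta)$ is the loss on a fresh sample, the *generalization error divergence* is
$${\rm GED}=\mathbb E\big[\,|\ell_0(\check\beta_{\setminus\mathcal M}+b)-\ell_0(\hat\beta_{\setminus\mathcal M})|\ \big|\ \mathcal D\big].$$

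**Conventions on $f$:** Since both orders are tested, we may take $f$ symmetric, meaning that $f(\alpha)\le\alpha'$ if and only if $f(\alpha')\le\alpha$. The two conditions in Definition 1 are then equivalent (Dong et al., 2022). We exclude the trivial curves $0$ and $1-\alpha$. The standard examples are
$$f_{G,\varepsilon}(\alpha)=\Phi(\Phi^{-1}(1-\alpha)-\varepsilon),\qquad f_{\varepsilon,\delta}(\alpha)=\max\{0,\,1-\delta-e^\varepsilon\alpha,\,e^{-\varepsilon}(1-\delta-\alpha)\}.$$
The *pure* certificates are the curves $f_{\varepsilon,0}$.

**Hidden shifts:** We say that $(b,b')$ *hides* $v\in\mathbb R^p$ if $T(b',b+v)\ge f$. Thus certifiability asks that all residuals be hidden. The set of hidden shifts is closed, because the condition is preserved under weak limits.

### 3.2 The index of a certificate

**A reference distribution:** Let $F=F_p$ be the distribution function on $\mathbb R$ with density
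$$F'(x)=F'(0)\cosh^{-(p-1)}(x).$$
It is the law of $\operatorname{artanh}\Theta_1$ for $\Theta$ uniform on the unit sphere. This density is nearly Gaussian at its center and has exponential tails. Its shifts therefore resemble Gaussian certificates at moderate levels $\alpha$ and pure certificates at very small ones.

**Definition 2.** The *index* of $f$ is the largest shift of $F$ that $f$ allows:
$$\tau_p(f)=\sup\{t\ge0: F(x+t)\le\bar f(F(x))\ \text{for all }x\}=\inf_{0<\alpha<1}\big[F^{-1}(\bar f(\alpha))-F^{-1}(\alpha)\big].$$

The index is positive and finite (Appendix D).

## 4 Noise-adding unlearning: theoretical guarantees

### 4.1 Laplace noise is optimal for every strong certificate

**Theorem 1.** *Let $r>0$ and $\tau=\tau_p(f)$.*

*(a) If $b,b'\sim\mathrm{Lap}((p-1)\tau/r)$, then every $v$ with $\|v\|\le r$ is hidden, and*
$$\mathbb E\|b\|=\frac p{p-1}\cdot\frac r\tau .$$

*(b) Suppose $\tau\le0.8/\sqrt p$. If any pair $(b,b')$ hides a set of volume at least $\operatorname{vol}(rB)$, then*
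$$\mathbb E\|b\|\ge\frac{p-1}p\cdot\frac r{e^\tau-1}.$$

**On the restriction in (b):** It says, roughly, that the noise in (a) is at least $1.25\,r$ per coordinate. For large $p$ it holds for all pure certificates, and for $f_{\varepsilon,\delta}$ with $\varepsilon$ fixed and $\delta\to0$. For $f_{G,\varepsilon}$, the bound holds up to a factor $1-o(1)$ for every fixed $\varepsilon$ (Appendix B.3).

Some restriction is necessary. For $f_{0,\delta}$ with $\delta$ close to $1$, one can add no noise with probability $2\delta-1$, and otherwise add Gaussian noise calibrated to total variation $1/2$. This costs $O((1-\delta)r\sqrt p)$, whereas $r/\tau\gtrsim r\sqrt{p/\log(1/(1-\delta))}$ for large $p$.

**Allowing a tolerance:** Definition 1 lets a noise law give up on some residuals, and $\phi$ may be far larger than the tail probabilities that determine $\tau_p(f)$. This freedom gives other noise shapes no advantage.

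**Theorem 2.** *There are absolute constants $C,p_0$ with the following property. Let $p\ge p_0$ and $\tau_p(f)\le0.8/\sqrt p$. Suppose that the joint law of the residuals $(e_{\mathcal M})$ is invariant under applying one orthogonal map to all of them. If oblivious noise $(b,b')$ with $0<\mathbb E\|b\|<\infty$ is $(\phi,f)$-certifiable, then Laplace noise of mean norm $(1+C/\sqrt p)\,\mathbb E\|b\|$ is $\big(\phi/(1-e^{-\sqrt p}),f\big)$-certifiable.*

The invariance holds for ridge regularization with $x_i\sim N(0,I_p/n)$ and $\beta^*\sim N(0,I_p)$, where the probability in Definition 1 includes $\beta^*$. This covers any smooth convex loss of $(y,x^\top\beta)$, any $m$, and any number of Newton or gradient steps.

### 4.2 Technical assumptions for the Newton step

**(A1) Data:** The samples are independent, with $x_i\sim N(0,I_p/n)$, $y_i\in\{\pm1\}$ and $\mathbb P(y_i=1\mid x_i)=1/(1+e^{-x_i^\top\beta^*})$. The parameter $\beta^*$ is deterministic, $\|\beta^*\|^2\le C_*n$, and $n/p\to\gamma\in(0,\infty)$.

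**(A2) Loss:** $L_{\setminus\mathcal M}(\beta)=\lambda\|\beta\|^2+\sum_{j\notin\mathcal M}\ell(y_jx_j^\top\beta)$, where $\ell(t)=\log(1+e^{-t})$ and $\lambda>0$ is fixed.

**(A3) Requests and certificate:** $1\le m=o(\sqrt n/\log n)$. The curve $f$ may depend on $n$, provided $\tau_p(f)\le\Lambda/\sqrt p$ for some constant $\Lambda$. Every fixed $f$ qualifies, by Proposition 4.

### 4.3 The error of one Newton step under every certificate

**Theorem 3.** *Assume (A1)–(A3) and use the update (1). The following hold for large $n$, with constants depending only on $\gamma,\lambda,C_*,\Lambda$ and, in (b), on $\eta$.*

*(a) The Laplace noise of Theorem 1(a) with $r=Cm/\sqrt n$ is $(e^{-\sqrt n},f)$-certifiable. With probability at least $1-e^{-\sqrt n}$, every request of size at most $m$ has*
$${\rm GED}\le C'\frac m{n\,\tau_p(f)}.$$

*(b) For every $\eta>0$ there is $c>0$ such that every $(\phi,f)$-certifiable retain-calibrated noise satisfies, for each fixed request of size $m$,*
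$$\mathbb P\Big({\rm GED}\ge c\,\frac m{n\,\tau_p(f)}\Big)\ge1-\phi-\eta .$$

**Deletion capacity:** Within the range (A3), vanishing GED is therefore possible exactly when $m=o(n\tau_p(f))$.

## 5 Examples illustrating the theory

Define $\varepsilon_\infty(f)=\log\sup_{\alpha>0}\bar f(\alpha)/\alpha\in(0,\infty]$. It is finite exactly when $f\ge f_{\varepsilon,0}$ for some finite $\varepsilon$, that is, when $f$ implies a pure certificate.

**Proposition 4.** *Fix $\varepsilon>0$ and let $p\to\infty$.*

1. *For fixed $f$, the sequence $\sqrt p\,\tau_p(f)$ is bounded and $p\,\tau_p(f)\to\varepsilon_\infty(f)$.*
2. *$\tau_p(f_{G,\varepsilon})\sim\varepsilon/\sqrt p$, and $\tau_p(f_{G,\varepsilon})\ge\varepsilon/\sqrt{p-1}$ for every $p$.*
3. *If $0<\delta\to0$ at any rate, then $\tau_p(f_{\varepsilon,\delta})\sim\varepsilon\big/\big(p\sqrt{1-\delta^{2/p}}\big)$.*

Combined with Theorems 1 and 3, this gives the following table.

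| Certificate | Least mean noise norm, up to $1+o(1)$ | Order of the least GED |
|---|---|---|
| $f_{G,\varepsilon}$ | $r\sqrt p/\varepsilon$ | $m/(\varepsilon\sqrt n)$ |
| $f_{\varepsilon,\delta}$, $\delta\to0$ | $(rp/\varepsilon)\sqrt{1-\delta^{2/p}}$ | $(m/\varepsilon)\sqrt{\min\{1,\log(1/\delta)/n\}}$ |
| $f_{\varepsilon,0}$ | $rp/\varepsilon$ | $m/\varepsilon$ |

Theorem 3 and part 1 of the proposition also answer our opening question.

**Corollary 5.** *Assume (A1)–(A2), and fix $f$, $m$ and $\phi\in(0,1)$. One Newton step with retain-calibrated noise can be $(\phi,f)$-certifiable with ${\rm GED}\to0$ in probability if and only if $\varepsilon_\infty(f)=\infty$. In that case oblivious Laplace noise suffices.*

**Gaussian versus Laplace noise:** By part 2, $\mathrm{Lap}(\varepsilon\sqrt{p-1}/r)$ meets the Gaussian certificate in every dimension. Its mean norm is at most $p/(p-1)$ times that of $N(0,r^2\varepsilon^{-2}I_p)$. The advantage over Laplace noise reported by Pandey et al. (2025) thus comes from the two noises being calibrated to different certificates.

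Gaussian noise has no such flexibility. If $\bar f(\alpha)\sim\alpha\log(1/\alpha)$ as $\alpha\to0$, then $f$ lies below no curve $f_{G,\varepsilon}$ with $\varepsilon>0$. The Gaussian mechanism then hides no nonzero shift at any variance, while Laplace noise achieves vanishing GED.

## 6 Conclusion

One index governs the noise that a certificate requires, the error of the noisy Newton step, and its deletion capacity. The pure certificates, and those that imply them, are the only fixed ones out of reach of a single step. Our lower bounds concern additive noise. Theorem 3 is proved for logistic regression with Gaussian features and determines the error up to constants, while Theorems 1 and 2 do not depend on the loss.

## References

- J. Awan and J. Dong. Log-concave and multivariate canonical noise distributions for differential privacy. arXiv:2206.04572, 2022.
- J. Dong, A. Roth and W. Su. Gaussian differential privacy. *JRSS B*, 2022.
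- J. Dong, W. Su and L. Zhang. A central limit theorem for differentially private query answering. arXiv:2103.08721, 2021.
- B. Efron. Student's t-test under symmetry conditions. *JASA*, 1969.
- C. Guo, T. Goldstein, A. Hannun and L. van der Maaten. Certified data removal from machine learning models. *ICML*, 2020.
- M. Hardt and K. Talwar. On the geometry of differential privacy. *STOC*, 2010.
- C. Heinzler, K. Malihi and A. Sanyal. Less noise, same certificate: retain sensitivity for unlearning. arXiv:2603.03172, 2026.
- M. Joseph, A. Kulesza and A. Yu. Approximate differential privacy of the $\ell_2$ mechanism. arXiv:2502.15929, 2025.
- Q. Kuang and Y. Xia. Minimax Gaussian mechanisms for continual machine unlearning. arXiv:2610.11628, 2026.
- E. Lieb and M. Loss. *Analysis*, 2nd edition. AMS, 2001.
- J. Melbourne, M. Diaz and S. Asoodeh. Optimality of staircase mechanisms for vector queries under differential privacy. Preprint, 2026.
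- A. Pandey, A. Auddy, H. Zou, A. Maleki and S. Kulkarni. Gaussian certified unlearning in high dimensions: a hypothesis testing approach. arXiv:2510.13094, 2025.
- K. Rahnama Rad and A. Maleki. A scalable estimate of the out-of-sample prediction error via approximate leave-one-out cross-validation. *JRSS B*, 2020.
- I. Rubinstein and S. Hopkins. On the accuracy of Newton step and influence function data attributions. Preprint, 2025.
- A. Sekhari, J. Acharya, G. Kamath and A. Suresh. Remember what you want to forget: algorithms for machine unlearning. *NeurIPS*, 2021.
- C. Shang, H. Zou, B. Zhu and A. Maleki. Error accumulation in second-order sequential machine unlearning. arXiv:2611.03445, 2026.
- T. Steinke and J. Ullman. Between pure and approximate differential privacy. *J. Privacy and Confidentiality*, 2016.
- Y. Wei, A. Bienstock and A. Polychroniadou. Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy. arXiv:2606.08681, 2026.
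- H. Zou, A. Auddy, Y. Kwon, K. Rahnama Rad and A. Maleki. Certified data removal under high-dimensional settings. arXiv:2505.07640, 2025.

## Appendix A Preliminaries

**Rearrangement:** For a density $q$, let $q^*$ be its symmetric decreasing rearrangement. We use two standard facts (Lieb and Loss, 2001, Theorems 3.4 and 3.7).

- Every centered ball has at least as much mass under $q^*$ as under $q$.
- (Riesz's inequality.) For sets $A_1,A_2,A_3$ of finite volume, $\iint 1_{A_1}(v)1_{A_2}(y-v)1_{A_3}(y)\,dy\,dv$ does not decrease when each set is replaced by the centered ball of equal volume.

**Gaussian concentration:** An $L$-Lipschitz function of $x\sim N(0,I/n)$ has variance at most $L^2/n$. Each of its tails at distance $h$ from the mean has probability at most $e^{-nh^2/(2L^2)}$.

**Lemma 6.** *Let $I(\alpha)=F'(F^{-1}(\alpha))$.*

*(a) For every event $E$, $(p-1)\,\mathbb E[\Theta_11_E]\le I(\mathbb P(E))$, with equality for caps $E=\{\Theta_1>c\}$.*

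*(b) $I(\alpha)\le(p-1)\alpha$ and $I(\alpha)\le\sqrt{p-1}\,\Phi'(\Phi^{-1}(\alpha))$. In particular, $F'\le\sqrt{p/(2\pi)}$.*

*(c) For fixed $a$, $F'(a/\sqrt p)/\sqrt p\to\Phi'(a)$ and $F(a/\sqrt p)\to\Phi(a)$.*

*(d) If $t>\tau_p(f)$, then $\bar f(F(x))<F(x+t)$ for some $x\le-t/2$.*

*Proof.* (a) Caps maximize $\mathbb E[\Theta_11_E]$ at a given probability. Since $F''=-(p-1)\tanh\cdot F'$, we have $F'(x)=(p-1)\mathbb E[\Theta_1;\Theta_1>\tanh x]$. This cap has probability $F(-x)$, and $F'$ is even.

(b) The first bound follows from (a) and $\Theta_1\le1$. For the second, write a standard normal vector as $N=\|N\|\Theta$. For a cap $E$ of probability $\alpha$,
$$\mathbb E\|N\|\cdot\mathbb E[\Theta_11_E]=\mathbb E[N_11_E]\le\Phi'(\Phi^{-1}(\alpha)).$$
Finally, $\mathbb E\|N\|\ge\sqrt{p-1}$ because $\operatorname{Var}\|N\|\le1$.

(c) We have $F'(0)=\Gamma(p/2)/(\sqrt\pi\,\Gamma((p-1)/2))\sim\sqrt{p/(2\pi)}$ and $\cosh^{-(p-1)}(a/\sqrt p)\to e^{-a^2/2}$. Scheffé's lemma gives the second limit.

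(d) By Definition 2, some $x$ satisfies $f(F(x))>F(-x-t)$. By symmetry of $f$, so does $-x-t$. One of these two points is at most $-t/2$. ∎

## Appendix B Proofs of Theorems 1 and 2

**Origins of the ideas:** The cone test below is Student's test, whose exact level under spherical symmetry is classical (see Efron, 1969). Melbourne et al. (2026) use rearrangement for pure privacy. Wei et al. (2026) use a supporting line to handle a random radius. Families of trade-off functions generated by a log-concave law are studied by Awan and Dong (2022).

### B.1 Proof of Theorem 1(a)

Let $\xi\sim\mathrm{Lap}(\kappa)$, fix a measurable set $S$ and a vector $v$, and put $a(s)=\mathbb P(\xi+sv\in S)$. If $a(0)\in\{0,1\}$, then $a$ is constant because the density is positive. Otherwise, differentiating the density and applying Lemma 6(a) gives
$$a'(s)=\kappa\,\mathbb E\big[\langle \xi/\|\xi\|,v\rangle\,1\{\xi+sv\in S\}\big]\le\frac{\kappa\|v\|}{p-1}\,I(a(s)).$$
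So $F^{-1}(a(s))$ has derivative at most $\kappa\|v\|/(p-1)$. With $g_u(\alpha)=F(F^{-1}(\alpha)+u)$, this yields
$$\mathbb P(\xi+v\in S)\le g_u(\mathbb P(\xi\in S))\qquad\text{whenever }\kappa\|v\|\le(p-1)u.\tag{2}$$
Since $g_\tau\le\bar f$, part (a) follows. ∎

### B.2 The isoperimetric inequality

**Lemma 7.** *Suppose $(b,b')$ hides every point of a set $G$. Let $s,u,\rho>0$, with $\operatorname{vol}(G+sB)\ge\operatorname{vol}(\rho B)$. Take $b$, $\xi\sim\mathrm{Lap}((p-1)u/s)$ and $V\sim\mathrm{Unif}(\rho B)$ independent, and put $W=(\|b\|+\|\xi\|)/\|V\|$. If $\bar f(F(x))<F(x+t)$, then*
$$\mathbb E\,F\big(x+\log(1+1/W)\big)<F(x+t+u).$$

*Proof.* **Step 1, thickening:** The function $g_u$ is increasing, and it is concave because $F'$ is log-concave. Hence $g=g_u\circ\bar f$ is concave and nondecreasing. For $v\in G$ and $\|w\|<s$,
$$\mathbb P(b+\xi+v+w\in S)\le g_u\big(\mathbb P(b+\xi+v\in S)\big)\le g\big(\mathbb P(b'+\xi\in S)\big).$$
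The first inequality conditions on $b$ and uses (2). The second conditions on $\xi$ and uses that $v$ is hidden. Both then apply Jensen's inequality.

Let $q,\tilde q$ be the densities of $b+\xi$ and $b'+\xi$. Put $\alpha=F(x)$, and let $k\ge0$ be a supergradient of $g$ at $\alpha$. For every $v\in G+sB$,
$$\int\big(q(y-v)-k\tilde q(y)\big)_+dy\le\sup_{a}\,[g(a)-ka]=g(\alpha)-k\alpha.\tag{3}$$

**Step 2, rearrangement:** The left side of (3) equals
$$1-\int_0^\infty\!\!\int1\{q(y-v)>z\}\,1\{k\tilde q(y)>z\}\,dy\,dz.$$
Average over a subset of $G+sB$ of volume $\operatorname{vol}(\rho B)$, and apply Riesz's inequality for each $z$. This gives
$$\mathbb E\int\big(q^*(y-V)-k\tilde q^{\,*}(y)\big)_+dy\le g(\alpha)-k\alpha.\tag{4}$$

**Step 3, a cone test:** Put $\psi_v(y)=\operatorname{artanh}\big(\langle y,v\rangle/(\|y\|\|v\|)\big)$. Under any radial density, $\psi_v(y)$ has law $F$ and is independent of $\|y\|$. So the cone $\{\psi_V>-x\}$ has $\tilde q^{\,*}$-mass exactly $\alpha$. Let $Y\sim q^*$ be independent of $V$. Restricting the integral in (4) to this cone gives
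$$\mathbb P\big(\psi_V(Y+V)>-x\big)\le g(\alpha)<F(x+t+u).$$

In coordinates where $v$ lies along the first axis, $\psi_v(y)=\operatorname{arsinh}(y_1/\|y_\perp\|)$, whose derivative in $y_1$ is $1/\|y\|$. Therefore, almost surely,
$$\psi_V(Y+V)-\psi_V(Y)\ge\int_0^{\|V\|}\frac{dz}{\|Y\|+z}=\log\Big(1+\frac{\|V\|}{\|Y\|}\Big).$$
The probability above is thus at least $\mathbb E\,F(x+\log(1+\|V\|/\|Y\|))$. Finally, $\|Y\|$ is stochastically at most $\|b+\xi\|\le\|b\|+\|\xi\|$. ∎

**Lemma 8.** *Let $t>0$ and suppose $F(x+t)+tF'(x+t)\le1$. If $W>0$ and $\mathbb EW\le1/(e^t-1)$, then $\mathbb E\,F(x+\log(1+1/W))\ge F(x+t)$.*

*Proof.* Let $h(w)=F(x+\log(1+1/w))$, with $h(0)=1$, and let $w_0=1/(e^t-1)$. Writing $z=\log(1+1/w)$,
$$d(w):=-h'(w)=4\sinh^2(z/2)\,F'(x+z).$$
This is log-concave in $z$, so the superlevel sets of $d$ are intervals. By hypothesis,
$$w_0\,d(w_0)=(1-e^{-t})F'(x+t)<1-h(w_0)=\int_0^{w_0}d(w)\,dw.\tag{5}$$
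Hence $d$ exceeds $d(w_0)$ somewhere in $(0,w_0)$, which forces $d\le d(w_0)$ on $[w_0,\infty)$.

Set $D(w)=h(w)-h(w_0)+d(w_0)(w-w_0)$. Then $D(w_0)=0$, and $D$ is nondecreasing on $[w_0,\infty)$. On $[0,w_0]$ it first increases and then decreases, and $D(0)>0$ by (5). So $D\ge0$ everywhere. Taking expectations proves the claim. ∎

### B.3 Proof of Theorem 1(b)

Use the notation of Lemma 7, with $u\le0.02/\sqrt p$. Take $t$ slightly larger than $\tau$, and take $x\le-t/2$ from Lemma 6(d). By Lemma 6(b),
$$F(x+t+u)+(t+u)F'(x+t+u)\le\tfrac12+\big(\tfrac32t+2u\big)\sqrt{p/(2\pi)}<1,$$
because $1.24<\sqrt{\pi/2}$. Lemmas 7 and 8 now force $\mathbb EW>1/(e^{t+u}-1)$. We have $\mathbb E\|V\|^{-1}=p/((p-1)\rho)$ and $\mathbb E\|\xi\|=ps/((p-1)u)$. Letting $t\downarrow\tau$ gives
$$\mathbb E\|b\|\ge\frac{p-1}p\cdot\frac\rho{e^{\tau+u}-1}-\frac p{p-1}\cdot\frac su.\tag{6}$$
Take $\rho=r$, let $s\to0$, and then let $u\to0$. ∎

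**Remark on Gaussian certificates of any strength:** Let $f=f_{G,\varepsilon}$ and $\varepsilon'>\varepsilon$. Choose $a$ so large that $\Phi(\varepsilon'-a)+\varepsilon'\Phi'(\varepsilon'-a)<1$, and take $x=-a/\sqrt p$ and $t=\varepsilon'/\sqrt p$. By Lemma 6(c), both lemmas apply for large $p$ and small $u$. The same argument then gives $\mathbb E\|b\|\ge(1-o(1))r\sqrt p/\varepsilon$.

### B.4 Proof of Theorem 2

Let $G$ be the hidden set, $\tau=\tau_p(f)$ and $\eta=e^{-\sqrt p}$. Suppose $G$ contains at least a fraction $\eta$ of the sphere of radius $r$, and take $s=r/p$. Dilating this part of the sphere by all factors in $[1,1+1/p)$ shows that
$$\operatorname{vol}(G+sB)\ge\eta\big((1+1/p)^p-1\big)\operatorname{vol}(rB)\ge\eta\operatorname{vol}(rB).$$
For $p\ge1600$, apply (6) with $\rho=e^{-1/\sqrt p}r$ and $u=\tau/\sqrt p$. It gives $\mathbb E\|b\|\ge(1-C_1/\sqrt p)\,r/\tau$ for an absolute constant $C_1$. So, for large $p$, every sphere of radius greater than
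$$r_0=\frac{\tau\,\mathbb E\|b\|}{1-C_1/\sqrt p}$$
has less than a fraction $\eta$ of its area in $G$.

Let $e_*$ be the longest residual, with ties broken by a fixed ordering of the requests. Its law is rotation invariant, so
$$\phi\ge\mathbb P(e_*\notin G)\ge(1-\eta)\,\mathbb P(\|e_*\|>r_0).$$
The Laplace noise of Theorem 1(a), with any radius at least $r_0$, hides all residuals when $\|e_*\|\le r_0$. ∎

### B.5 A version for separated points

**Lemma 9.** *For $\theta\in(0,1]$ and $\Lambda>0$ there are $c,p_0>0$ such that the following holds. Let $p\ge p_0$ and $\tau=\tau_p(f)\le\Lambda/\sqrt p$. If $(b,b')$ hides at least $e^{\theta p}$ points at mutual distances at least $2s$, then $\inf_y\mathbb E\|b-y\|\ge cs/\tau$.*

*Proof.* The pair $(b-y,b'-y)$ hides the same shifts, so it suffices to treat $y=0$. The open balls of radius $s$ around the points are disjoint, so Lemma 7 applies with $\rho=(1+\theta)s$. Take $t=2\tau$, take $x\le0$ from Lemma 6(d), and set
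$$u=8t/\theta,\qquad t_1=u+t,\qquad t_2=u+2t=(1+\theta/4)u,\qquad A_i=F(x+t_i)-F(x).$$
For $z\le z'\le t_2$ we have $F'(z')\ge e^{-pt_2^2/2}F'(z)$. Indeed, $F'$ increases up to its maximum at $0$, and $\cosh t_2\le e^{t_2^2/2}$. Hence
$$A_2-A_1\ge e^{-pt_2^2/2}\,(t/t_1)\,A_1\ge c'A_1,\qquad c'=c'(\theta,\Lambda)>0.$$

Choose $\zeta>0$ with $(1-2\zeta)(1+c')\ge1$, and suppose that $\mathbb E\|b\|\le\zeta\theta s/(4u)$. By Markov's inequality, $\|b\|\le\theta s/(4u)$ with probability at least $1-\zeta$. As $p\to\infty$ we have $u\to0$, while $u\|\xi\|/s$ and $\|V\|/\rho$ tend to $1$ in probability. Also $(1+\theta)/(1+\theta/4)\ge1+\theta/2$. For large $p$, it follows that $\log(1+1/W)\ge t_2$ with probability at least $1-2\zeta$.

Subtracting $F(x)$ in Lemma 7 gives $(1-2\zeta)A_2<A_1$, a contradiction. Thus $\mathbb E\|b\|>\zeta\theta^2s/(64\tau)$. ∎

## Appendix C Proof of Theorem 3

### C.1 The size and spread of the Newton residual

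**Lemma 10.** *Under (A1)–(A3), the following hold for large $n$.*

*(a) With probability at least $1-e^{-\sqrt n}$, $\max_{|\mathcal M|\le m}\|e_{\mathcal M}\|\le Cm/\sqrt n$.*

*(b) For every $\eta>0$ there are constants $c_3,\theta\in(0,1]$ such that each request of size $m$ has an event $E$, with $\mathbb P(E)\ge1-\eta$, for which*
$$\sup_{v\in\mathbb R^p}\mathbb P\big(E\cap\{\|e_{\mathcal M}-v\|\le2s\}\ \big|\ \mathcal D_{\setminus\mathcal M}\big)\le e^{-2\theta p},\qquad s=c_3m/\sqrt n .$$

*Proof.* **Notation:** Functions and products of vectors act coordinatewise. Put $z_j=y_jx_j$. Let $Z$ have rows $z_j^\top$ for $j\notin\mathcal M$, and let $X_{\mathcal M}$ have rows $x_i^\top$ for $i\in\mathcal M$. Set
$$\beta_0=\hat\beta_{\setminus\mathcal M},\qquad \mu=Z\beta_0,\qquad H=\nabla^2L_{\setminus\mathcal M}(\beta_0),\qquad A=ZH^{-1}.$$
These depend only on $\mathcal D_{\setminus\mathcal M}$, so they are independent of $X_{\mathcal M}$. Comparison with $\beta=0$ gives $\lambda\|\beta_0\|^2\le n\log2$.

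Let $\Delta=\hat\beta-\beta_0$ and $\hat H=\nabla^2L_{\setminus\mathcal M}(\hat\beta)$. By stationarity of $\hat\beta$,
$$g:=\nabla L_{\setminus\mathcal M}(\hat\beta)=\sum_{i\in\mathcal M}a_iz_i=\|a\|\,X_{\mathcal M}^\top\hat u,$$
where $a_i=-\ell'(z_i^\top\hat\beta)\in(0,1)$ and $\hat u=(a_iy_i)_i/\|a\|$ is a unit vector.

For a suitable constant $C_0$, the event $E_0$ that the full design matrix has operator norm at most $C_0$ has probability at least $1-e^{-n}$. On $E_0$, all Hessians lie between $2\lambda I$ and $CI$. The first four derivatives of $\ell$ are bounded.

**Step 1, expansion:** Work on $E_0$. Put $w=Ag$, and suppose $\omega=\|w\|_4\le1$. The vector
$$\nabla L_{\setminus\mathcal M}(\beta_0+H^{-1}g)-g=Z^\top\big[\ell'(\mu+w)-\ell'(\mu)-\ell''(\mu)w\big]$$
has norm at most $C\omega^2$. By strong convexity, $\|\Delta-H^{-1}g\|\le C\omega^2$. So $\sigma=Z\Delta$ satisfies $\|\sigma-w\|\le C\omega^2$ and $\|\sigma\|_4\le C\omega$. Next,
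$$\hat He_{\mathcal M}=\hat H\Delta-g=Z^\top\big[\ell''(\mu+\sigma)\sigma-\ell'(\mu+\sigma)+\ell'(\mu)\big]=Z^\top\big[\tfrac12\ell'''(\mu)\sigma^2+O(|\sigma|^3)\big].$$
We have $\|\sigma\|_6^3\le C\omega^3$, $\|\sigma^2-w^2\|\le\|\sigma-w\|_4\|\sigma+w\|_4\le C\omega^3$, and $\|\hat H-H\|\le C\|\sigma\|_\infty\le C\omega$. With $Q(x)=Z^\top[\ell'''(\mu)(Ax)^2]$, it follows that
$$\|e_{\mathcal M}\|\le C\omega^2,\qquad\Big\|He_{\mathcal M}-\tfrac12\|a\|^2Q(X_{\mathcal M}^\top\hat u)\Big\|\le C\omega^3.\tag{7}$$

**Step 2, uniform fourth moments:** For $K\ge0$, put $N_K(x)=\|(|Ax|-K/\sqrt n)_+\|_4$. Condition on retained data with $\|Z\|\le C_0$. Then $N_K$ is $C$-Lipschitz. For $x\sim N(0,I/n)$, each coordinate of $Ax$ is centered Gaussian with variance at most $C/n$. Hence $\mathbb EN_K^4\le\epsilon_K^4/n$, for constants $\epsilon_K>0$ that tend to $0$ as $K\to\infty$. By concentration,
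$$\mathbb P\big(N_K(x)>(\epsilon_K+h)n^{-1/4}\big)\le e^{-ch^2\sqrt n}.$$

For a fixed unit vector $u$, we have $X_{\mathcal M}^\top u\sim N(0,I/n)$. There are at most $n^m$ requests, and the unit sphere of $\mathbb R^{|\mathcal M|}$ has a $1/n$-net of size at most $(3n)^m$. Both numbers are $e^{o(\sqrt n)}$. On $E_0$, moving $u$ to a net point changes $N_K$ by $O(1/n)$. So, for fixed $K$ and $h>0$, with probability at least $1-e^{-ch^2\sqrt n/2}$ the event $E_0$ holds and
$$\max_{|\mathcal M|\le m}\ \sup_{\|u\|=1}N_K(X_{\mathcal M}^\top u)\le(\epsilon_K+2h)\,n^{-1/4}.\tag{8}$$

Take $K=0$ and $h$ a large constant. Then $\omega\le C\|a\|n^{-1/4}\le C\sqrt m\,n^{-1/4}=o(1)$. Now (7) proves part (a), and it also gives
$$\Big\|2He_{\mathcal M}/\|a\|^2-Q(X_{\mathcal M}^\top\hat u)\Big\|=o(n^{-1/2}).\tag{9}$$

**Step 3, the quadratic term has large variance:** From now on, fix $\mathcal M$ of size $m$. Let $E_1$ be the event that the retained data satisfy
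$$\|Z\|\le C_0,\qquad\Big\|\sum_{j\notin\mathcal M}z_j\Big\|^2\ge\frac p2,\qquad\min_j\|z_j\|^2\ge\frac1{2\gamma},\qquad\max_{j\ne k}|z_j^\top z_k|\le n^{-2/5}.$$
Then $\mathbb P(E_1)\to1$. For the second condition, project onto a hyperplane orthogonal to $\beta^*$. The projected features are independent of the labels, so the projected sum has squared norm distributed as $\frac{n-m}n\chi^2_{p-1}$. The other conditions follow from standard Gaussian tail bounds.

On $E_1$, the identity $\nabla L_{\setminus\mathcal M}(0)=-\frac12\sum_jz_j$ and the Hessian bound give $\|\beta_0\|^2\ge cn$. By stationarity of $\beta_0$,
$$2\lambda\|\beta_0\|^2=\sum_j\frac{\mu_j}{1+e^{\mu_j}}.$$
Each summand is at most $1$, and it is at most $\nu$ unless $\mu_j\in[\nu,1/\nu]$. So, for a small constant $\nu>0$, at least $cn$ of the $\mu_j$ lie in that interval. There $|\ell'''|$ is bounded below, which gives $\sum_j\ell'''(\mu_j)^2\ge cn$.

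On $E_1$, the matrix $((z_j^\top z_k)^3)_{jk}$ has diagonal entries at least $c$ and absolute off-diagonal row sums at most $n^{-1/5}$. Its least eigenvalue is therefore bounded below. For $x\sim N(0,I/n)$,
$$\begin{aligned}\mathbb E\|Q(x)-\mathbb EQ(x)\|^2&=\frac2{n^2}\Big\|\sum_j\ell'''(\mu_j)\,z_j\otimes H^{-1}z_j\otimes H^{-1}z_j\Big\|_F^2\\&\ge\frac2{n^2\|H\|^4}\sum_{j,k}\ell'''(\mu_j)\ell'''(\mu_k)(z_j^\top z_k)^3\ \ge\ \frac{36c_1^2}n\end{aligned}\tag{10}$$
for a constant $c_1>0$.

**Step 4, small balls are exponentially unlikely:** Continue to condition on retained data in $E_1$, and define
$$Q_K(x)=Z^\top\big[\ell'''(\mu)\min\{(Ax)^2,4K^2/n\}\big].$$
If $|t|\ge2K/\sqrt n$, then $t^2\le4(|t|-K/\sqrt n)^2$. Hence $\|Q-Q_K\|\le C_2N_K^2$, with $C_2$ independent of $K$. Fix $K$ such that $9C_2\epsilon_K^2\le c_1$. The map $Q_K$ is $C/\sqrt n$-Lipschitz and has norm at most $C/\sqrt n$.

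For $y\in\mathbb R^p$, let $R=\|Q_K(x)-y\|$. By (10) and the choice of $K$, $(\mathbb ER^2)^{1/2}\ge5c_1/\sqrt n$. Since $\operatorname{Var}R\le C/n^2$, we get $\mathbb ER\ge4.5c_1/\sqrt n$ for large $n$. By concentration,
$$\sup_y\ \mathbb P\big(\|Q_K(x)-y\|\le4c_1/\sqrt n\big)\le e^{-cn}.\tag{11}$$

**Step 5, returning to the residual:** On $E_0$ we have $\|\Delta\|\le\|g\|/(2\lambda)\le C\sqrt m$. Also $\mathbb E\|X_{\mathcal M}\beta_0\|^2\le Cm$. By Markov's inequality, $\|X_{\mathcal M}\hat\beta\|^2\le C_\eta m$ with probability at least $1-\eta/2$. In that case at least half of the deleted points have $|z_i^\top\hat\beta|\le\sqrt{2C_\eta}$, so $\|a\|^2\ge c_2m$ for some $c_2=c_2(\eta)>0$.

Let $E$ be the intersection of this event with $E_0$, $E_1$, the event giving (9), and the event (8) for our $K$ and $h=\epsilon_K$. Then $\mathbb P(E)\ge1-\eta$ for large $n$. If $E$ holds and $\|e_{\mathcal M}-v\|\le2s$, then
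$$\Big\|Q_K(X_{\mathcal M}^\top\hat u)-\frac{2Hv}{\|a\|^2}\Big\|\le\frac{c_1+o(1)}{\sqrt n}+\frac{4\|H\|s}{c_2m}\le\frac{3c_1}{\sqrt n},$$
provided $c_3$ is small enough.

The point $2Hv/\|a\|^2$ therefore lies on the segment of the line $\mathbb R\,Hv$ within distance $C/\sqrt n$ of the origin. This segment is determined by $v$ and the retained data, and it has a $c_1/(2\sqrt n)$-net of bounded size. Move the point to this net, and move $\hat u$ to the net of Step 2. The event in (11) then occurs for one of $e^{o(\sqrt n)}$ fixed pairs $(u,y)$, with $x=X_{\mathcal M}^\top u$. A union bound proves part (b). ∎

### C.2 From noise to GED

For every $v\in\mathbb R^p$, with the expectation taken over a fresh sample $(x_0,y_0)$,
$$c\,\|v\|/\sqrt n\le\mathbb E\,|\ell_0(\beta_0+v)-\ell_0(\beta_0)|\le\|v\|/\sqrt n.\tag{12}$$
The upper bound holds because $\ell$ is $1$-Lipschitz. For the lower bound, consider the event
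$$\{y_0=1,\ \ x_0^\top v\le-\|v\|/\sqrt n,\ \ |x_0^\top\beta_0|\le C,\ \ |x_0^\top\beta^*|\le C\}.$$
Since $\|\beta_0\|$ and $\|\beta^*\|$ are $O(\sqrt n)$, its probability is bounded below when $C$ is large. On it, convexity shows that the loss increases by at least $|\ell'(C)|\,\|v\|/\sqrt n$.

**Proof of Theorem 3(a):** On the event of Lemma 10(a), all residuals are hidden by Theorem 1(a). By (12), ${\rm GED}\le(r+2r/\tau)/\sqrt n$, where $\tau=\tau_p(f)$. Since $\tau\le1$ for large $n$, this is at most $C'm/(n\tau)$. ∎

**Proof of Theorem 3(b):** Take $E,s,\theta$ from Lemma 10(b), with $\eta/2$ in place of $\eta$, and take $c$ from Lemma 9. The noise laws, and hence the hidden set $G$, are determined by $\mathcal D_{\setminus\mathcal M}$. So is the event
$$\mathcal A=\Big\{\inf_y\ \mathbb E\big[\|b-y\|\ \big|\ \mathcal D_{\setminus\mathcal M}\big]<cs/\tau\Big\}.$$
On $\mathcal A$, Lemma 9 shows that a maximal $2s$-separated subset of $G$ has fewer than $e^{\theta p}$ points. The balls of radius $2s$ around these points cover $G$. By Lemma 10(b),
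$$\mathbb P(\mathcal A\cap E\cap\{e_{\mathcal M}\in G\})\le e^{-\theta p}.$$
Certifiability gives $\mathbb P(e_{\mathcal M}\notin G)\le\phi$, so $\mathbb P(\mathcal A)\le\phi+\eta/2+e^{-\theta p}\le\phi+\eta$. Outside $\mathcal A$, applying (12) with $v=e_{\mathcal M}+b$ gives
$${\rm GED}\ge\frac{c's}{\tau\sqrt n}=\frac{c'c_3\,m}{n\tau}.\qquad∎$$

## Appendix D Proof of Proposition 4

**Part 1:** Choose $\alpha\in(0,1)$ with $\bar f(\alpha)<1$. Definition 2 shows that $\tau_p(f)$ is finite, and Lemma 6(c) gives
$$\limsup_p\sqrt p\,\tau_p(f)\le\Phi^{-1}(\bar f(\alpha))-\Phi^{-1}(\alpha).\tag{13}$$
As $x\to-\infty$, $F(x+t)/F(x)\to e^{(p-1)t}$. Hence $(p-1)\tau_p(f)\le\varepsilon_\infty(f)$.

Conversely, let $0<\varepsilon'<\varepsilon_\infty(f)$. By concavity, there are $\alpha_0,c>0$ such that $\bar f(\alpha)\ge e^{\varepsilon'}\alpha$ on $(0,\alpha_0]$ and $\bar f(\alpha)\ge\alpha+c$ on $[\alpha_0,1/2]$. By Lemma 6(b),
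$$F(x+t)\le\min\{e^{(p-1)t}F(x),\ F(x)+t\sqrt p\}.$$
So $t=\min\{\varepsilon'/(p-1),\,c/\sqrt p\}$ satisfies $F(x+t)\le\bar f(F(x))$ for all $x\le0$. By Lemma 6(d), $\tau_p(f)\ge t$. This proves that the index is positive, and that $\liminf p\,\tau_p(f)\ge\varepsilon'$.

**Part 2:** By Lemma 6(b), $\Phi^{-1}\circ F$ is $\sqrt{p-1}$-Lipschitz, which gives the lower bound. The upper bound is (13).

**Part 3:** The function $J(\alpha)=I(\alpha)/\alpha$ is nonincreasing because $F$ is log-concave. We claim that
$$J(\alpha)\sim p\sqrt{1-\alpha^{2/p}}\qquad\text{as }p\to\infty\text{ and }\alpha\to0,\text{ at any relative rate}.\tag{14}$$

Write $k=p-1$, $\alpha=F(-y)$ with $y>0$, and $\sigma=\tanh y$. Then
$$\frac1{J(\alpha)}=\int_0^\infty\Big(\frac{\cosh y}{\cosh(y+w)}\Big)^kdw,\qquad \sigma w\le\log\frac{\cosh(y+w)}{\cosh y}\le\sigma w+\frac{w^2}2.$$
The Mills bound $\int_0^\infty e^{-aw-w^2/2}dw\ge1/(a+1)$, valid for $a\ge0$, gives $k\sigma\le J(\alpha)\le k\sigma+\sqrt k$.

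Put $U=k\log\cosh y\ge k\sigma^2/2$. Then $\alpha=F'(0)e^{-U}/J(\alpha)$ and $2\le J(\alpha)/F'(0)\le C(1+\sqrt U)$. It follows that $U\sim\log(1/\alpha)\to\infty$. By concavity, the map $z\mapsto1-e^{-z}$ preserves asymptotic equivalence of positive sequences. Hence $\sigma^2=1-e^{-2U/k}\sim1-\alpha^{2/p}$ and $k\sigma^2\to\infty$, which proves (14).

The trade-off curve of a shift of $F$ is symmetric. It therefore lies above $f_{\varepsilon,\delta}$ exactly when it lies above $1-\delta-e^\varepsilon\alpha$. Consequently,
$$\tau_p(f_{\varepsilon,\delta})=\inf_{\alpha>0:\ \delta+e^\varepsilon\alpha<1}\ \int_\alpha^{\delta+e^\varepsilon\alpha}\frac{da}{aJ(a)}.$$
Each range of integration contains $[\alpha',e^\varepsilon\alpha']$, where $\alpha'=\alpha+e^{-\varepsilon}\delta$. So the infimum is at least $\varepsilon/J(e^{-\varepsilon}\delta)$. The choice $\alpha=\delta\log(1/\delta)$ shows that it is at most $(\varepsilon+o(1))/J(\delta+e^\varepsilon\alpha)$. In both bounds, the logarithm of the argument of $J$ is asymptotic to $\log\delta$, and (14) completes the proof. ∎
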